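# Strategically Knowing How with Perfect Recall and Static Facts: Tableaux, Complexity and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic of strategically *knowing how* is PSPACE-complete on models in which an action may change any fact and erase any knowledge. This paper studies the logic on *recall models*, in which agents have perfect recall and a designated set of facts is static. We show that satisfiability becomes EXPTIME-complete, even for one agent. On finite recall models it stays EXPTIME-complete when common knowledge is added. We also consider an operator for teams whose members hand a task on to one another. Without common knowledge, the team logic has the finite model property and is decidable. With common knowledge and three agents it is undecidable, on finite and on arbitrary recall models. As an application, consider the planning domains of dynamic epistemic logic without postconditions, with any number of agents. Plan existence in a given domain is known to be undecidable, but deciding whether a formula of the original language holds in all these domains is EXPTIME-complete.

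## 1 Introduction

Logics of *knowing how* add to epistemic logic a modality for goals that an agent can knowingly achieve. In the planning-based approach started by Wang [23], the modality says that a suitable plan exists. Fervari, Herzig, Li and Wang [9] took plans to be terminating uniform strategies. Li [14] gave a tableau procedure for the multi-agent version of their logic and proved it PSPACE-complete. For linear plans, satisfiability is NP-complete [2]. A distributed notion of *knowing how* was axiomatized in [16], and its model checking problem was classified in [24].

The tableau of [14] satisfies $Kh_i\varphi$ by inventing an action that jumps to a state where $\varphi$ is known. The new state need not resemble the old one. Planning problems rarely allow this. A doctor can cure a pain and test for an allergy, but she cannot change whether the patient has the allergy, and she does not forget the result of the test. In sensing and communication problems no fact changes at all. Perfect recall has been treated axiomatically, for plans over finite models in [15] and for one-step coalition actions in [20], but there every fact may change.

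With static facts and perfect recall, the outcome of an action must refine the uncertainty that was present before it. Nearby logics with this feature are very hard.

- For two or more agents, the logic of knowledge and time with perfect recall is non-elementary, and common knowledge makes it undecidable [11].
- Iterated public announcements are undecidable [18].
- Plan existence in dynamic epistemic logic (DEL) is undecidable [4], even if actions change no facts [3]; see also [1].
- The logic of subset spaces, which has just one agent, is EXPSPACE-complete [13].

This paper determines how much reasoning about *knowing how* remains decidable under these two assumptions. Besides the language $\mathcal L$ of [14], we consider its extensions by common knowledge ($C$) and by a team operator ($T$) modelled on implicit coordination [8]. The results for satisfiability are as follows.

| Language | Finite recall models | All recall models |
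|---|---|---|
| $\mathcal L$ | EXPTIME-complete | EXPTIME-complete |
| $\mathcal L_C$ | EXPTIME-complete | not settled here |
| $\mathcal L_T$ | decidable | decidable |
| $\mathcal L_{CT}$ | undecidable | undecidable |

The results for $\mathcal L$, $\mathcal L_T$ and $\mathcal L_{CT}$ transfer to DEL planning domains without postconditions.

The main difficulty is that a tableau node must remember its whole past, because a possibility introduced late must already have been a possibility at every earlier moment. Meeting the same label twice is therefore no reason to stop. We show that polynomially many moments suffice. The proof starts from the rule of [14] that pairs one $Kh$-formula with one negated $Kh$-formula, and chooses the witness for each pair to be minimal in the refinement order.

Several other ideas are borrowed. The view of epistemic actions as refinements comes from refinement modal logic [5], and the elimination method from [22]. The lower bound resembles the one for inclusion logic in [12]. The undecidability proof uses the budget technique for faulty counter machines [7, 17, 21]. Faulty machines were used for modal logics with expanding domains in [10].

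Section 2 introduces the logic and recall models. Section 3 presents the tableau procedure and its soundness, and Section 4 its completeness and complexity. Section 5 treats teams, Section 6 treats DEL planning domains, and Section 7 concludes.

## 2 The logic and its recall models

Let $\mathbf I$ be an infinite set of agents. The propositional letters are divided into two infinite sets, the *static* letters and the *fluents*.

**Definition 1 (Languages).** The language $\mathcal L_{CT}$ is given by
$$\varphi::=\bot\mid p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_i\varphi\mid Kh_i\varphi\mid C_G\varphi\mid T_G\varphi,$$
where $i\in\mathbf I$ and $G\subseteq\mathbf I$ is finite and non-empty. The language $\mathcal L_C$ omits $T$, the language $\mathcal L_T$ omits $C$, and $\mathcal L$ omits both. We write $\hat K_i$ for $\neg K_i\neg$.

**Definition 2 (Models).** A model consists of a non-empty set $W$ of states, an equivalence relation $\sim_i$ and a set $\mathbf A_i$ of actions for each agent $i$, a relation $R_a\subseteq W\times W$ for each action $a$, and a valuation. It is *finite* if $W$ is finite.

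We write $[s]^i$ for the $i$-class of $s$. An action $a\in\mathbf A_i$ is *available* at an $i$-class $D$ if every state of $D$ has an $R_a$-successor. Its *outcomes* at $D$ are the $i$-classes containing a successor of some state of $D$. For $X\subseteq W$, let $\mathrm{step}_i(X)$ be the set of states $s$ such that some action of $i$ is available at $[s]^i$ and has all its outcomes inside $X$.

In the models we construct, agents that are not mentioned have the identity relation and no actions.

**Definition 3 (Semantics).** Letters, connectives and $K_i$ are interpreted as usual.

- $s\vDash C_G\varphi$ iff $\varphi$ holds at every state reachable from $s$ by a path of $\sim_i$-steps with $i\in G$.
- A *strategy* for $i$ is a partial function assigning available actions to $i$-classes. An *execution* is a sequence of $i$-classes, each an outcome of the action assigned to its predecessor. It is *complete* if it is infinite or ends outside the domain of the strategy. Then $s\vDash Kh_i\varphi$ iff, for some strategy, every complete execution from $[s]^i$ is finite and ends in a class of $\varphi$-states.
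- $s\vDash T_G\varphi$ iff $s$ is in the least set $X$ that contains all $\varphi$-states and includes $\mathrm{step}_i(X)$ for each $i\in G$.

The clause for $Kh_i$ is that of [9, 14]. The formula $T_G\varphi$ says that the members of $G$ can reach $\varphi$ by taking turns, where whoever acts knows that her action makes progress.

The *rank* of a state satisfying $T_G\varphi$ is the ordinal stage at which it enters the least fixpoint. The $\varphi$-states have rank 0. At a state of positive rank, some $i\in G$ has an available action whose outcomes contain only states of smaller rank.

A set $Y$ is a *trap* for $T_G\varphi$ if $\varphi$ is false throughout $Y$ and, for all $s\in Y$ and $i\in G$, every action of $i$ available at $[s]^i$ has an outcome that meets $Y$. Traps are the complements of the sets with the closure property of Definition 3. Hence the states falsifying $T_G\varphi$ form the largest trap.

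**Proposition 4.** *The formula $Kh_i\varphi\leftrightarrow T_{\{i\}}K_i\varphi$ is valid.*

*Proof.* Each stage of the fixpoint on the right is a union of $i$-classes. Assigning a rank-decreasing action to every class of positive rank gives a strategy that witnesses $Kh_i\varphi$ throughout the fixpoint. From a class outside the fixpoint, every strategy has a complete execution that stays outside. This execution is infinite or ends in a class where $K_i\varphi$ fails. ∎

We can therefore speak of ranks and traps for $Kh_i\varphi$ too.

A relation $Z$ is a *simulation* if $tZs$ implies that $t$ and $s$ satisfy the same static letters, and that for every agent $j$ and every $t'\sim_jt$ there is $s'\sim_js$ with $t'Zs'$. The largest simulation is a preorder $\preceq$. If $t\preceq s$, we say that $t$ *refines* $s$.

For $i$-classes, $D'\preceq D$ means that every state of $D'$ refines some state of $D$. This holds as soon as one state of $D'$ does. For both states and classes, $\approx$ denotes refinement in both directions.

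**Definition 5 (Recall models).** A model is a *recall model* if, whenever $sR_at$,

- (R1) $s$ and $t$ satisfy the same static letters, and
- (R2) for every agent $j$ and every $t'\sim_jt$, there is $s'\sim_js$ with $s'R_at'$.

It is a *weak recall model* if $sR_at$ always implies $t\preceq s$.

Condition (R2) is perfect recall. Every recall model is a weak recall model, since the converse of $R_a$ is a simulation. The weak notion also allows actions that some agents do not observe.

**Proposition 6.** *The following hold in every weak recall model.*

1. *If $D'$ is an outcome of an action at $D$, then $D'\preceq D$.*
2. *If $s\vDash Kh_i\psi$, then some $t\preceq s$ satisfies $K_i\psi$.*
3. *If an $i$-class $D$ satisfies $Kh_i\psi\wedge\neg Kh_i\chi$, then some $i$-class $D'\preceq D$ satisfies $K_i\psi\wedge\neg Kh_i\chi$.*

*Proof.* Item 1 is immediate. For 2, repeatedly pass to a successor under an action that decreases the rank for $Kh_i\psi$. For 3, repeatedly pass to an outcome of such an action in which $Kh_i\chi$ is false. This is possible because the states falsifying $Kh_i\chi$ form a trap. ∎

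For example, if $p$ is static then $Kh_ip\to K_ip$ and $Kh_i\neg K_jp\to\neg K_jp$ are valid on weak recall models. Neither is valid in [14].

**Proposition 7.** *If a formula has a weak recall model, then it has a recall model. The latter can be chosen finite if the former is finite.*

*Proof.* Let $J$ be the set of agents in the formula, and let $F=\{0,1\}^{J\cup\{*\}}$. The new states are the pairs $(s,c)\in W\times F$, with the valuation of $s$. For $j\in J$, put $(s,c)\sim_j(s',c')$ iff $s\sim_js'$ and $c_j=c'_j$.

Let $i\in J$, let $X=D\times\{c\mid c_i=b\}$ be a new $i$-class, and let $a\in\mathbf A_i$ be available at $D$. Give $i$ a new action $(X,a)$. It leads from $(s,c)$ to $(t,c')$ iff $t\preceq s$ and one of the following holds:

- (i) $(s,c)\in X$ and $[t]^i$ is an outcome of $a$ at $D$;
- (ii) $c_i\ne b$ and $c_*=0$.

Condition (R1) is clear. For (R2), let $(t',c'')\sim_j(t,c')$, and choose $s'\sim_js$ with $t'\preceq s'$. If $j=i$, then $(s',c)$ leads to $(t',c'')$ by the same clause. If $j\ne i$, change the coordinates $i$ and $*$ of $c$ so that (ii) applies.

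The action $(X,a)$ is available at $X$, and its outcomes there are the copies of the outcomes of $a$ at $D$. Every other $i$-class contains a state to which neither clause applies. Hence $\mathrm{step}_i(Y\times F)=\mathrm{step}_i(Y)\times F$ for all $Y\subseteq W$. By induction, $(s,c)$ and $s$ satisfy the same formulas with agents in $J$. ∎

## 3 Tableaux

### 3.1 Tableau procedure

Fix $\varphi_0\in\mathcal L_C$. Let $\Phi$ consist of its subformulas, together with $K_i\psi$ for each subformula $Kh_i\psi$. Let $n=|\Phi|$, so that $\Phi$ contains at most $n-1$ formulas of the form $Kh_i\psi$. Let $d(\varphi)$ be the nesting depth of $Kh$-operators in $\varphi$, and put $\Lambda=n\cdot d(\varphi_0)$.

A *type* is a set $\tau\subseteq\Phi$ that respects $\bot$, $\neg$ and $\wedge$ and has two further properties:

- if $K_i\psi\in\tau$ or $C_G\psi\in\tau$, then $\psi\in\tau$;
- if $K_i\psi\in\tau$ and $Kh_i\psi\in\Phi$, then $Kh_i\psi\in\tau$.

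For an agent $i$ of $\varphi_0$, we write $\tau\sim_i\tau'$ if the two types agree on all formulas $K_i\psi$, $Kh_i\psi$, and $C_G\psi$ with $i\in G$.

**Definition 8 (Stacks).** A *stack* is a sequence
$$w=\tau_0\,B_1\,\tau_1\cdots B_\ell\,\tau_\ell\qquad(0\le\ell\le\Lambda),$$
where each $\tau_m$ is a type, each $B_m$ is an $n$-tuple of types, and all these types contain the same static letters. Its *length* is $|w|=\ell$, and its *type* is $\tau_\ell$.

We write $w\sim_iw'$ if the stacks have the same length and all corresponding types are $\sim_i$-related. The relation $\sqsubseteq$ is the least preorder on stacks such that
$$uB\tau\sqsubseteq u\qquad\text{and}\qquad uB\tau\sqsubseteq uB\,B[l]\quad(1\le l\le n),$$
where $B[l]$ is the $l$-th entry of $B$.

A stack describes a state together with the earlier states that it refines. A tuple $B$ describes states that all refine one another. The second clause for $\sqsubseteq$ allows actions to circle among these states without making the stack longer.

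A formula $\varphi\in\Phi$ is *active* at $w$ if $|w|+n\cdot d(\varphi)\le\Lambda$. The stack $w$ *asserts* the active formulas in its type and *denies* the other active formulas.

**Definition 9 (Tableaux).** A *tableau* is a set $S$ of stacks in which every $w\in S$ satisfies the following conditions.

- (S1) If $w\sqsubseteq u$, then $u\in S$.
- (S2) If $w$ denies $K_i\psi$, then some $w'\sim_iw$ in $S$ denies $\psi$.
- (S3) If $w$ denies $C_G\psi$, then a path in $S$ of $\sim_i$-steps with $i\in G$ leads from $w$ to a stack that denies $\psi$.
- (S4) If $w$ asserts $Kh_i\psi$, then some $v\sqsubseteq w$ in $S$ asserts $K_i\psi$.
- (S5) If $w$ denies $Kh_i\chi$, then $w$ belongs to an $(i,\chi)$-barrier in $S$.

Here an *$(i,\chi)$-barrier* is a set $Y\subseteq S$ whose members all deny $K_i\chi$ and which has the following property. Whenever $v\in Y$ asserts a formula $Kh_i\psi$, there are $v'\in S$ and $v''\in Y$ such that $v'\sim_iv$, $v''\sqsubseteq v'$, and $v''$ asserts $K_i\psi$.

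A tableau is *open* if one of its stacks asserts $\varphi_0$.

The procedure starts with the set of all stacks. It repeatedly deletes a stack that violates one of (S1)–(S5) relative to the current set, and it accepts if the final set is open. All five conditions are monotone in $S$, so no member of any tableau is ever deleted. The procedure therefore accepts iff an open tableau exists.

### 3.2 Soundness

Fix a finite weak recall model. The type of a state is the set of formulas of $\Phi$ that it satisfies. A *realization* of the stack $\tau_0B_1\tau_1\cdots B_\ell\tau_\ell$ consists of states $s_m$ of type $\tau_m$ and $b_{m,l}$ of type $B_m[l]$ such that
$$s_m\preceq b_{m,1}\approx\cdots\approx b_{m,n}\preceq s_{m-1}\qquad(1\le m\le\ell).$$
We say that it *ends in* $s_\ell$.

**Lemma 10.**

1. *If $D\approx D'$ are $j$-classes and $t$ is $\preceq$-maximal in $D$, then $D'$ contains a state $t'\approx t$.*
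2. *If $w$ has a realization ending in $s$, and $s'\sim_js$ for an agent $j$ of $\varphi_0$, then some $w'\sim_jw$ has a realization ending in $s'$.*

*Proof.* For 1, choose $t'\in D'$ and $t''\in D$ with $t\preceq t'\preceq t''$. Maximality gives $t''\preceq t$.

For 2, put $s'_\ell=s'$ and work backwards. Suppose that $s'_m\sim_js_m$ has been chosen. Since $s_m\preceq b_{m,1}$ and the model is finite, $s'_m$ refines a maximal state $b'_{m,1}$ of $[b_{m,1}]^j$. The classes $[b_{m,l}]^j$ are $\approx$-equivalent, so item 1 gives states $b'_{m,l}\sim_jb_{m,l}$ with $b'_{m,l}\approx b'_{m,1}$. Since $b_{m,1}\preceq s_{m-1}$, there is $s'_{m-1}\sim_js_{m-1}$ with $b'_{m,1}\preceq s'_{m-1}$. The types of the new states form the required stack. ∎

**Theorem 11 (Soundness).** *If $\varphi_0$ has a finite weak recall model, then there is an open tableau.*

*Proof.* Let $S$ be the set of stacks that have a realization. It contains a stack of length 0 that asserts $\varphi_0$.

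For (S1), shorten the realization or let it end in $b_{\ell,l}$. Conditions (S2) and (S3) follow from Lemma 10(2). For (S4), take the state $t$ given by Proposition 6(2), and append one level in which every state is $t$. The new stack has length at most $\Lambda$, and $K_i\psi$ is active at it because $Kh_i\psi$ was active at $w$.

For (S5), suppose that $w\in S$ denies $Kh_i\chi$. Call an $i$-class *bad* if $Kh_i\chi$ is false in it. Let $\Psi=\{\psi\mid Kh_i\psi\in\Phi\}$. For a bad class $D$, put
$$P(D)=\{\psi\in\Psi\mid K_i\psi\text{ holds in some bad }D'\text{ with }D'\preceq D\text{ and }D\not\preceq D'\}.$$
Consider a realization of a stack $uB\tau$ in which $b_1,\dots,b_n$ realize $B$. Call it *adapted* to the bad class $D$ if:

- (a) it ends in a state of $D$ that is one of the $b_l$;
- (b) each $b_l$ lies in a bad class $\approx D$;
- (c) for each $\psi\in\Psi$, if $K_i\psi$ holds in some bad class $\approx D$, then it holds at some $b_l$.

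*Claim. Suppose that $|v|<\Lambda$, that $v$ has a realization ending in the $i$-class $D$, and that $D'\preceq D$ is bad. Then there are $v'\sim_iv$ in $S$ and $v''\sqsubseteq v'$ such that $|v''|=|v|+1$ and $v''$ has a realization adapted to $D'$.*

To prove this, let $b_1$ be maximal in $D'$. For each of the at most $n-1$ formulas to which (c) applies for $D'$, choose a witnessing class. By Lemma 10(1), choose in it a state $\approx b_1$. Fill the remaining places of the tuple with $b_1$. The state $b_1$ refines some $s'\in D$, and Lemma 10(2) gives $v'\sim_iv$ with a realization ending in $s'$. Appending the tuple and the state $b_1$ proves the claim.

Let $Y$ consist of $w$ and of all stacks $v$ that have a realization adapted to some bad class $D$ with
$$|v|+|P(D)|\le|w|+n.\tag{1}$$
Since $Kh_i\chi$ is active at $w$, the formula $K_i\chi$ is active throughout $Y$. Hence every member of $Y$ denies it.

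Suppose that $v\in Y$ asserts $Kh_i\psi$, and let $D$ be the class in which its realization ends. By Proposition 6(3), there is a bad class $D'\preceq D$ satisfying $K_i\psi$. There are three cases.

*Case 1: $v=w$.* Apply the claim to $D'$. The resulting $v''$ satisfies (1), because $|P(D')|\le n-1$.

*Case 2: the realization is adapted to $D$, and $\psi\in P(D)$.* Choose $D'$ to be minimal among the bad $K_i\psi$-classes strictly below $D$. Then $P(D')\subseteq P(D)\setminus\{\psi\}$. By (1) we have $|v|<\Lambda$, so the claim applies. The length increases by one and $|P|$ decreases, so $v''$ satisfies (1).

*Case 3: the realization is adapted to $D$, and $\psi\notin P(D)$.* Then $D'\approx D$, so by (c) some $b_l$ satisfies $K_i\psi$. By (a), $v$ has the form $uB\,B[l_0]$. Put $v'=v$ and $v''=uB\,B[l]$, so that $v''\sqsubseteq v'$. The same realization, now ending in $b_l$, is adapted to $[b_l]^i$. Since $P([b_l]^i)=P(D)$, the stack $v''$ satisfies (1).

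In each case $v''\in Y$ and $|v''|\le|v|+1$, so $v''$ asserts $K_i\psi$. Thus $Y$ is a barrier. ∎

## 4 Completeness and complexity

### 4.1 Completeness

**Definition 12 (Induced model).** Let $S$ be an open tableau. The model $M^S$ has the state set $S$ and the relations $\sim_i$ of Definition 8. A letter is true at a stack iff it belongs to the type of the stack.

All members of an $i$-class $D$ assert the same formulas $Kh_i\psi$. For each such formula, agent $i$ has an action $a_{D,\psi}$ with the relation
$$\{(w,v)\mid w\in D,\ v\in S,\ v\sqsubseteq w,\ v\text{ asserts }K_i\psi\}.$$

**Proposition 13.** *$M^S$ is a weak recall model.*

*Proof.* It suffices to show that $\sqsubseteq$ is a simulation on $S$. It preserves static letters. Suppose that $v\sqsubseteq w$ and $v'\sim_jv$, with $v'\in S$. The stack $w$ is obtained from $v$ by a sequence of the two operations of Definition 8. Applying the same operations to $v'$ gives a stack $w'$ with $v'\sqsubseteq w'$ and $w'\sim_jw$. By (S1), $w'\in S$. ∎

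**Lemma 14 (Truth lemma).** *If $\varphi$ is active at $w\in S$, then $M^S,w\vDash\varphi$ iff $w$ asserts $\varphi$.*

*Proof.* We use induction on $d(\varphi)$ and then on the length of $\varphi$. The atomic and Boolean cases are immediate.

Stacks related by $\sim_i$ have the same active formulas. An asserted formula $K_i\psi$ or $C_G\psi$ is therefore asserted at all the stacks it ranges over, and so is $\psi$. For a denied formula of these forms, use (S2) or (S3).

Suppose that $w$ asserts $Kh_i\psi$, and let $D=[w]^i$. By (S4), $a_{D,\psi}$ is available at $D$. By the induction hypothesis, all its outcomes satisfy $K_i\psi$. Hence $w\vDash Kh_i\psi$ by Proposition 4.

Suppose that $w$ denies $Kh_i\chi$, and let $Y$ be a barrier containing $w$. By the induction hypothesis, $K_i\chi$ is false throughout $Y$. For $v\in Y$, every action of $i$ available at $D=[v]^i$ is of the form $a_{D,\psi}$, where $v$ asserts $Kh_i\psi$. The barrier condition gives a transition of this action from some $v'\in D$ to some $v''\in Y$. Hence $Y$ is a trap, and $w\nvDash Kh_i\chi$. ∎

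Together with Propositions 7 and 13, this gives completeness.

**Theorem 15 (Completeness).** *If there is an open tableau, then $\varphi_0$ has a finite recall model.*

### 4.2 Complexity

**Lemma 16.** *Satisfiability of $\mathcal L$-formulas is EXPTIME-hard, on finite and on arbitrary recall models. This holds for formulas with one agent, no fluents and no nested $Kh$.*

*Proof.* By [6], some EXPTIME-complete language is accepted by an alternating polynomial-space machine whose computations all halt and branch at most in two. Given an input, encode configurations as vectors in $\{0,1\}^m$. We can construct in polynomial time a propositional formula $I(\vec x)$ describing the initial configuration, and formulas $S_1(\vec x,\vec y)$ and $S_2(\vec x,\vec y)$ such that:

- at an existential configuration, both $S_k$ allow any successor;
- at a universal configuration, $S_k$ allows just the $k$-th successor;
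- at an accepting configuration both allow just a loop, and at a rejecting one they allow nothing.

Call $U\subseteq\{0,1\}^m$ *closed* if each of its members has an $S_1$-successor and an $S_2$-successor in $U$. The input is accepted iff the initial configuration belongs to a closed set.

We use static letters $x_1,\dots,x_m,c$. For $e\in\{c,\neg c\}$, let $\bar e$ be the opposite literal, and put
$$\mathrm{val}_e=\big(\hat K(e\wedge x_1),\dots,\hat K(e\wedge x_m)\big),$$
$$\mathrm{one}_e=\hat Ke\wedge\bigwedge_{h\le m}\big(K(e\to x_h)\vee K(e\to\neg x_h)\big).$$
If $\mathrm{one}_e$ holds in a class, then its $e$-states carry exactly one vector, namely the value of $\mathrm{val}_e$. Consider the formula
$$\hat KI(\vec x)\ \wedge\ \bigwedge_{e,\,k}Kh\Big(K\bar e\vee\big(\mathrm{one}_e\wedge\mathrm{one}_{\bar e}\wedge S_k(\mathrm{val}_e,\mathrm{val}_{\bar e})\big)\Big).$$

Suppose that it holds in a class $D$ of a recall model. Let $U$ be the set of vectors occurring in $D$, which includes the initial configuration. Let $s\in D$ satisfy $e$ and carry $\vec x$. By Proposition 6(2), the goal of the conjunct for $e,k$ holds at some $t\preceq s$. Since $t$ satisfies $e$, the second disjunct holds there. So the class of $t$ contains a state carrying a vector $\vec y$ with $S_k(\vec x,\vec y)$. That state refines a state of $D$, so $\vec y\in U$. Thus $U$ is closed.

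Conversely, let $U$ be closed and contain the initial configuration. Take one class $D=U\times\{c,\neg c\}$. For each $e$, $k$ and $\vec x\in U$, choose an $S_k$-successor $\vec y\in U$ and add two classes. One consists of copies of $(\vec x,e)$ and $(\vec y,\bar e)$, and the other of a copy of $(\vec x,\bar e)$. An action $a_{e,k}$ leads from each state of $D$ to all its copies made for $e,k$. This is a finite recall model of the formula. ∎

**Theorem 17.** *Satisfiability on finite recall models is EXPTIME-complete for $\mathcal L$ and for $\mathcal L_C$.*

*Proof.* Theorems 11 and 15 show that the procedure is correct. Since $\Lambda\le n^2$, a stack contains $O(n^3)$ types, so there are $2^{O(n^4)}$ stacks. Each condition can be checked in time polynomial in this number. For (S5), compute the largest barrier by starting from the stacks that deny $K_i\chi$ and deleting those that violate the barrier condition. Hardness is Lemma 16. ∎

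## 5 Teams

### 5.1 Decidability without common knowledge

**Theorem 18.** *If $\varphi_0\in\mathcal L_T$ has a weak recall model, then it has a finite recall model whose size is bounded by a computable function of $\varphi_0$.*

*Proof.* We keep finitely many trees from the given model and attach total ignorance below their leaves. This turns refinement up to a bounded depth into full refinement.

By Proposition 4, assume that $\varphi_0$ contains no $Kh$. Let $M,s_0\vDash\varphi_0$. Let $\Phi$ be the set of subformulas of $\varphi_0$ and $J$ its set of agents. Let $\mathrm{md}$ denote the nesting depth of $K$ and $T$, and put $d=\mathrm{md}(\varphi_0)+1$.

Write $t\preceq_0s$ if the two states agree on the static letters of $\varphi_0$. Write $t\preceq_{k+1}s$ if $t\preceq_0s$ and $[t]^j\preceq_k[s]^j$ for all $j\in J$, where $\preceq_k$ is lifted to classes as $\preceq$ was. These are decreasing preorders containing $\preceq$.

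Put $s\equiv t$ if $s\preceq_dt\preceq_ds$ and the two states agree on $\Phi$. If $\preceq_k$ has $N_k$ equivalence classes, then $N_{k+1}\le N_0\cdot2^{|J|N_k}$. So the index of $\equiv$ is computably bounded.

*Selection.* In each class $D$ of $M$, choose a set $\mathrm{rep}(D)$ with one state from each $\equiv$-class meeting $D$.

Let $i\in J$, and let $\theta\in\Phi$ be a $T$-formula. Let $\rho_{i,\theta}(t)$ be the least ordinal strictly above the $\theta$-ranks of all states in $[t]^i$, or $\infty$ if one of them falsifies $\theta$. In each $\equiv$-class choose one state minimizing $\rho_{i,\theta}$, and write $t^{i,\theta}$ for the chosen state equivalent to $t$. These states and $s_0$ are the *roots*.

*States.* A *node* of length $m\le d$ is a sequence $x=t_0j_1t_1\cdots j_mt_m$ in which $t_0$ is a root, the agents lie in $J$, consecutive agents differ, and $t_l\in\mathrm{rep}([t_{l-1}]^{j_l})$. Put $\bar x=t_m$. The node satisfies just those letters of $\varphi_0$ that hold at $\bar x$. The new model $N$ consists of the nodes and one *free* state for each valuation of the static letters of $\varphi_0$.

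Let $j\in J$, and let $x$ be a node of length $m<d$ whose last agent, if any, is not $j$. Then $x$ and its children $xjt$ form a $j$-class. This class has *depth* $d-m$ and *stands for* $[\bar x]^j$. All remaining states, including the free ones, form one $j$-class of depth 0. Write $\mathrm{dep}_j(x)$ for the depth of the $j$-class of $x$. The depths at any one state differ by at most one.

*Claim. If $t$ is a root, $x$ is a node and $t\preceq_d\bar x$ in $M$, then $t\preceq x$ in $N$.*

Put $yZx$ if $y$ and $x$ have the same static letters and, for every $j\in J$ with $r=\mathrm{dep}_j(x)\ge1$,
$$\mathrm{dep}_j(y)\ge r\quad\text{and}\quad[\bar y]^j\preceq_{r-1}[\bar x]^j.$$
The hypothesis of the claim gives $tZx$. To see that $Z$ is a simulation, let $yZx$ and $y'\sim_jy$, and put $r=\mathrm{dep}_j(x)$.

If $r=0$, take for $x'$ the free state with the static letters of $y'$. If $r\ge1$, then $\bar y'\preceq_{r-1}s'$ for some $s'\in\mathrm{rep}([\bar x]^j)$. Take for $x'$ the child ending in $s'$ in the $j$-class of $x$. The condition for $j$ is unchanged. For $l\ne j$, we have $\mathrm{dep}_l(x')=r-1\le\mathrm{dep}_l(y')$, and if $r\ge2$ then $[\bar y']^l\preceq_{r-2}[s']^l$. Hence $y'Zx'$, which proves the claim.

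*Actions.* Let the $i$-class $X$ stand for $D$, let $a\in\mathbf A_i$ be available at $D$, and let $\theta\in\Phi$ be a $T$-formula. Give $i$ an action $(X,a,\theta)$. It leads from $x\in X$ to the root $t^{i,\theta}$ whenever $t$ lies in an outcome of $a$ at $D$ and $t\preceq_d\bar x$. It is available exactly at $X$. By the claim, $N$ is a weak recall model.

*Truth.* We show by induction on $\varphi\in\Phi$ that $N,x\vDash\varphi$ iff $M,\bar x\vDash\varphi$, for all nodes $x$ of length at most $d-\mathrm{md}(\varphi)$. The Boolean cases are immediate, and the case of $K_j$ follows from the choice of $\mathrm{rep}$.

Let $\varphi=\theta=T_G\psi$. Every outcome in $N$ consists of nodes of length at most 1, and these satisfy the length bound.

Suppose that $\bar x\vDash\theta$, and use induction on its rank $\alpha$. If $\alpha=0$, the hypothesis for $\psi$ applies. Otherwise, some $i\in G$ has an available action $a$ such that $\rho_{i,\theta}(t)\le\alpha$ for all $t$ in its outcomes. Then $\rho_{i,\theta}(t^{i,\theta})\le\alpha$ as well. So every node in an outcome of $([x]^i,a,\theta)$ ends in a state of rank below $\alpha$, and hence satisfies $\theta$. Thus $x\vDash\theta$.

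Conversely, let $Y$ be the set of nodes $x$ within the length bound such that $\bar x\nvDash\theta$. They falsify $\psi$. Let $(X,a,\theta')$ be an action of $i\in G$ available at the class of a member of $Y$, where $X$ stands for $D$. Some state $t$ in an outcome of $a$ at $D$ falsifies $\theta$. By Proposition 6(1), $t\preceq_d\bar x'$ for some $x'\in X$. So the action leads from $x'$ to the root $t^{i,\theta'}$, which is in $Y$. Hence $Y$ is a trap.

Thus $N,s_0\vDash\varphi_0$. The construction of Proposition 7 multiplies the number of states by $2^{|J|+1}$. ∎

**Corollary 19.** *On recall models, satisfiability and finite satisfiability coincide for $\mathcal L_T$ and are decidable. For $\mathcal L$, both are EXPTIME-complete.*

*Proof.* For $\mathcal L_T$, search the models within the bound of Theorem 18, keeping for each agent one action per relation. For $\mathcal L$, combine Theorems 17 and 18. ∎

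### 5.2 Undecidability with common knowledge

A *counter machine* has finitely many control states and transitions. Each transition carries an instruction $\mathrm{inc}\,c$, $\mathrm{dec}\,c$ or $\mathrm{zero}\,c$, where $\mathrm{zero}\,c$ requires $c=0$. In an *exact* run, $\mathrm{dec}\,c$ requires $c>0$ and subtracts one. In a *lazy* run, it may instead leave $c$ unchanged, whatever the value of $c$.

Consider deterministic two-counter machines started with empty counters, with two halting states *yes* and *no*. They simulate Turing machines [19]. Hence no decidable set contains all those that halt in *yes* and none of those that halt in *no*.

**Lemma 20.** *From such a machine $A$ one can compute a counter machine $B$ and a transition $\delta^*$ of $B$ with the following properties.*

1. *If $A$ halts in yes, then $B$ has a cyclic exact run that uses $\delta^*$, uses some other transition, and tests every counter for zero.*
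2. *If $A$ halts in no, then no lazy run of $B$, from any configuration, uses $\delta^*$ infinitely often.*

*Proof.* Let $x,y$ be the counters of $A$. The routine $\mathrm{Sim}(z)$ tests $x$ and $y$ for zero and then simulates $A$. It pairs every increment with $\mathrm{dec}\,z$ and every decrement with $\mathrm{inc}\,z$. It exits with *yes* when $A$ reaches *yes*, and with *overflow* when an increment is due and $z$ passes a zero test. It is stuck when $A$ reaches *no*. Before exiting, it moves $x$ and $y$ back into $z$, by loops that end in zero tests.

Every decrement in $\mathrm{Sim}(z)$ is paired with an increment. So a completed lazy call never decreases $z$, and it preserves $z$ only if it is exact.

The machine $B$ repeats the following round.

1. Run $\mathrm{Sim}(z)$, and continue only on the exit *yes*.
2. Repeat $(\mathrm{dec}\,z;\ \mathrm{inc}\,u;\ \mathrm{inc}\,z')$ until $z$ passes a zero test. Then repeat $(\mathrm{dec}\,u;\ \mathrm{inc}\,z)$ until $u$ passes a zero test.
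3. Repeat $(\mathrm{Sim}(z');\ \mathrm{dec}\,z')$, allowing either exit, until $z'$ passes a zero test. This last test is $\delta^*$.

Suppose that $A$ halts, and let $N$ be the largest value of $x+y$ in its computation. If it halts in *yes*, then an exact round started with $z=N$ and all other counters empty returns to that configuration.

If it halts in *no*, then no completed step 1 is exact, so $z$ increases in every round. In a run with infinitely many rounds, step 3 therefore starts at some point with $z'>N$. To finish this step, some iteration must decrease $z'$ from a value above $N$. Its call of $\mathrm{Sim}(z')$ is then exact, and so gets stuck. ∎

**Theorem 21.** *Satisfiability of $\mathcal L_{CT}$-formulas with three agents is undecidable on every class of weak recall models that contains all finite recall models.*

*Proof.* Let $B$ be as in Lemma 20, and let $G=\{1,2\}$. The team will be forced to walk along a run of $B$. The counters are stored in the earlier states that the current state refines.

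The static letters are $h,e,g_1,g_2$ and one letter $\delta$ for each transition. The fluents are $\mathit{on}$ and one letter $o_c$ for each counter $c$. Put $h_1=h$ and $h_2=\neg h$. A state satisfying $h_i$ has *phase* $i$. Let $\mathit{inc}_c$, $\mathit{dec}_c$ and $\mathit{zero}_c$ be the disjunctions of the transitions with these instructions. Let $\mathit{next}_\delta$ be the disjunction of the transitions that start where $\delta$ ends. Put
$$\mathit{mid}=K_3g_1\wedge\neg K_3g_2.$$

Let $\theta$ say that exactly one transition letter is true and that, for all $i\in G$, all $\delta$ and all $c$:

- (F1) $\delta\wedge h_i\to K_{3-i}(\delta\wedge h_i)\wedge K_i\big((\delta\wedge h_i)\vee(\mathit{next}_\delta\wedge h_{3-i})\big)$;
- (F2) $\mathit{inc}_c\to o_c$;
- (F3) $C_G\big(o_c\wedge h_i\to K_1(h_i\to o_c)\wedge K_2(h_i\to o_c)\big)$;
- (F4) $C_G\big(o_c\wedge h_i\wedge\neg(\mathit{dec}_c\wedge\mathit{mid})\to K_io_c\big)$;
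- (F5) $C_G\neg(o_c\wedge\mathit{zero}_c)$;
- (F6) $\big(h_1\to C_G(\mathit{mid}\to e)\big)\wedge\big(h_2\to C_G(\mathit{mid}\to\neg e)\big)$.

Finally, put
$$\varphi_B=\neg T_G\neg\Big(\mathit{on}\wedge\theta\wedge T_G(\mathit{on}\to\delta^*)\wedge T_G(\mathit{on}\to\neg\delta^*)\Big).$$
By Lemma 20 and the inseparability stated before it, the following two claims suffice.

*Claim 1. If $\varphi_B$ has a weak recall model, then some lazy run of $B$ uses $\delta^*$ infinitely often.*

The set $Y$ of states satisfying $\varphi_B$ is a trap, and its members satisfy the displayed conjunction. Suppose that $t\in Y$ has positive rank for one of the two inner $T_G$-formulas. A rank-decreasing action of some $i\in G$ has an outcome meeting $Y$. So some $t'\in Y$ of smaller rank refines a state of $[t]^i$.

Pursuing the two inner formulas alternately gives states $t_0,t_1,\dots$ in $Y$ and agents $i_0,i_1,\dots$ in $G$ such that $t_{k+1}$ refines a state of $[t_k]^{i_k}$. Along this sequence, $\delta^*$ is true infinitely often and false infinitely often.

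By (F1), step $k$ either keeps the transition letter and the phase, or it *advances*. In the latter case $t_k$ has phase $i_k$, the phase changes, and the new transition starts where the old one ends. There are infinitely many advancing steps $k_0<k_1<\cdots$. Let $\delta_m$ be the transition true at $t_{k_m}$. The sequence $(\delta_m)$ is a path of $B$ that uses $\delta^*$ infinitely often.

By induction on $k$, using the simulation property, choose states $s_j^k$ for $j\le k$ such that
$$t_k=s_k^k\preceq s_{k-1}^k\preceq\cdots\preceq s_0^k,\qquad s_j^{k+1}\sim_{i_k}s_j^k.$$
The state $s_j^k$ has the static letters of $t_k$. It is $G$-reachable from $t_j$, so the common knowledge at $t_j$ applies to it.

For fixed $k$, at most one of the states $s_{k_m}^k$ satisfies $\mathit{mid}$. Indeed, $K_3g_1$ and $K_3g_2$ are preserved under refinement. So if two of these states satisfied $\mathit{mid}$, then two with consecutive indices $m$ and $m+1$ would. The states $t_{k_m}$ and $t_{k_{m+1}}$ have different phases. By (F6), $s_{k_m}^k$ and $s_{k_{m+1}}^k$ would then disagree on the static letter $e$, which is impossible.

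Define the value of $c$ before $\delta_m$ as the number of $l<m$ such that $\delta_l$ increments $c$ and $o_c$ holds at $s_{k_l}^k$ for all $k_l\le k\le k_m$. By (F2)–(F4), an increment adds one to this number. By (F3) and (F4), an index $l$ stops being counted only at an advancing step $k$ that decrements $c$ and at which $s_{k_l}^k$ satisfies $\mathit{mid}$. So a decrement subtracts zero or one, and nothing else lowers the value. By (F5), the value is zero at every zero test. This is a lazy run.

*Claim 2. If $B$ has a cyclic exact run as in Lemma 20(1), then $\varphi_B$ has a finite recall model.*

Repeat the cycle to get a run $(\delta_k)_{k\in\mathbb Z}$ of even period $p\ge2$. Give odd times phase 1 and even times phase 2. Match each decrement with the latest unmatched increment of the same counter. Every counter is empty once per period, so the increment at time $j$ is matched at a time $r(j)$ with $j<r(j)<j+p$, and the matching is periodic. Put $\mathrm{age}(k)=k-j$ if $k=r(j)$, and $\mathrm{age}(k)=-1$ if there is no such $j$.

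For $0\le m<2p$ put $m^+=m+1$, and put $(2p)^+=p+1$. For each $j\in\mathbb Z/p\mathbb Z$, *layer* $j$ has the states $(j,m)$ with $0\le m\le2p$. Writing $k=j+m$, the state $(j,m)$ has the phase of $k$ and satisfies:

- $\delta_k$, $g_1$ and $g_2$;
- $e$, iff $k=r(j')$ for some $j'$ of phase 1;
- $\mathit{on}$, iff $m=0$;
- $o_c$, iff $\delta_j$ increments $c$ and $m\le r(j)-j$.

For $i\in G$, let $\sim_i$ be the least equivalence relation linking $(j,m)$ to $(j,m^+)$ whenever $(j,m)$ has phase $i$.

The 3-class of $(j,m)$ contains up to two further states, which also belong to layer $j$. The state $(j,m,1)$ satisfies only $g_2$, and it exists iff $m>\mathrm{age}(k)$. The state $(j,m,2)$ satisfies only $g_1$, and it exists iff $m\ge\mathrm{age}(k)$. Thus $\mathit{mid}$ holds at $(j,m)$ iff $\delta_j$ is an increment and $m=r(j)-j$.

Define $\pi(j+1,m)=(j,m^+)$ and $\pi(j+1,m,l)=(j,m^+,l)$. The latter state exists, because $m^+>m$ or $m^+>p$. The map $\pi$ preserves the static letters and the three epistemic relations.

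Add an isolated state $\mathit{stop}_j$ with the static letters of $(j,0)$ and no true fluent. If $j$ has phase $i$, give agent $i$ an action $a_j$. It leads from $\pi(x)$ to $x$ for each $x$ in layer $j+1$, and from $(j,0)$ to $\mathit{stop}_j$. Conditions (R1) and (R2) hold.

We check $\theta$ at $(j,0)$. Conditions (F1) and (F2) are immediate. For (F3), the only distinct states of equal phase that share a 1-class or a 2-class are $(j,p)$ and $(j,2p)$, and neither satisfies any $o_c$. Conditions (F4) and (F6) follow from the description of $\mathit{mid}$. For (F5), a counter is not empty between an increment and its matching decrement.

At $(j,0)$, the only action available to a member of $G$ is $a_j$. Its outcomes are $\{\mathit{stop}_j\}$ and $\{(j+1,0)\}$. Both inner $T_G$-formulas therefore hold at $(j,0)$, by induction on the time until the run next uses $\delta^*$, or next uses another transition. The states $(j,0)$ then form a trap for the outer $T_G$-formula, so they satisfy $\varphi_B$. ∎

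## 6 Epistemic planning domains

An *event model* $E$ is a finite set of events, with an equivalence relation for each agent and an epistemic formula $\mathrm{pre}(e)$ for each event. The product $N\otimes E$ with an epistemic model $N$ has the worlds $(v,e)$ such that $v\vDash\mathrm{pre}(e)$. Its relations are defined componentwise, and $(v,e)$ has the valuation of $v$.

**Definition 22 (Domains).** A *domain* consists of a finite S5 model $N_0$, over any finite set of agents, and finitely many actions. Each action belongs to an agent and is an event model with a set of designated events. The model of the domain is the disjoint union of the products $N_0\otimes E_1\otimes\cdots\otimes E_k$, one for each sequence of actions. An action leads from $v$ to each $(v,e)$ for which $e$ is designated. A formula is *satisfied in the domain* if it holds in this model at a world of $N_0$.

Since $(v,e)\preceq v$, the model of a domain is a weak recall model. In general it is infinite.

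Given $\varphi$, choose two new agents $\mathsf x,\mathsf y$ and a new letter $q$. Let $\varphi^*$ result from replacing each fluent $f$ by $\hat K_{\mathsf x}(f\wedge K_{\mathsf y}q)$.

**Lemma 23.** *If $\varphi$ has a finite recall model, then $\varphi^*$ is satisfied in some domain. If $\varphi^*$ is satisfied in some domain, then $\varphi$ has a weak recall model.*

*Proof.* For the second statement, reinterpret each fluent as the truth set of its replacement.

For the first, let $M$ be a finite recall model of $\varphi$. Keep only the agents of $\varphi$, and for each of them one action per non-empty relation. We store the current state of $M$ in what $\mathsf x$ considers possible about the knowledge of $\mathsf y$. We use new letters $\mathit{main}$ and $n_t$, for $t\in W$.

For each $s\in W$, the following worlds form one $\mathsf x$-class of $N_0$:

- a *main* world $s$, satisfying $\mathit{main}$ and the static letters of $\varphi$ true at $s$;
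- for each $t\in W$, two worlds that form a $\mathsf y$-class, satisfy $n_t$ and the fluents of $\varphi$ true at $t$, and differ on $q$;
- one more copy of the world satisfying $n_s\wedge q$.

The agents of $\varphi$ relate the main worlds as in $M$. All other classes are singletons.

For each pair $(s,t)\in R_a$, the event model for $a$ has three events, which form one $\mathsf x$-class:

| Event | Precondition |
|---|---|
| $(s,t)$, designated | $\mathit{main}\wedge\hat K_{\mathsf x}(n_s\wedge K_{\mathsf y}q)$ |
| $\mathit{keep}_{s,t}$ | $\neg\mathit{main}\wedge\neg K_{\mathsf y}q$ |
| $\mathit{set}_{s,t}$ | $n_t\wedge q\wedge\neg K_{\mathsf y}q$ |

An agent $j$ of $\varphi$ relates $(s,t)$ to $(s',t')$ iff $t\sim_jt'$. All other classes are singletons.

Say that a main world *stores* $s$ if its $\mathsf x$-class has two properties. First, for each $t$ it contains a world satisfying $n_t\wedge q\wedge\neg K_{\mathsf y}q$. Second, it contains a $K_{\mathsf y}q$-world, and all such worlds satisfy $n_s$.

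Initially, $s$ stores itself. If $v$ stores $s$, then its $a$-successors are the worlds $(v,(s,t))$ with $sR_at$. Such a world stores $t$: the event $\mathit{keep}_{s,t}$ retains the non-main $\mathsf y$-classes in which $q$ is not known, and only $\mathit{set}_{s,t}$ produces $K_{\mathsf y}q$-worlds.

For an agent $j$ of $\varphi$, the $j$-class of a main world storing $s$ consists of main worlds, and the states they store are exactly those of $[s]^j$. We prove this by induction on the number of updates. One inclusion follows from the event relation. For the other, consider $(v,(s,t))$ and $t'\sim_jt$. By (R2), there is $s'\sim_js$ with $s'R_at'$. By the induction hypothesis, some $v'\sim_jv$ stores $s'$. Then $(v',(s',t'))$ is the required world.

The map from main worlds to their stored states therefore matches classes, available actions and outcomes. It preserves the static letters of $\varphi$, and the replacement of a fluent $f$ holds at a main world iff $f$ holds at the stored state. By induction on formulas, $\varphi^*$ holds at a main world iff $\varphi$ holds at the stored state. ∎

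**Theorem 24.** *Deciding whether a formula is satisfied in some domain is EXPTIME-complete for $\mathcal L$, decidable for $\mathcal L_T$, and undecidable for $\mathcal L_{CT}$. The same holds for validity in all domains.*

*Proof.* No letter changes in a domain, so we may rename the letters of a given $\varphi\in\mathcal L_T$ to static ones. Then $\varphi^*=\varphi$. By Lemma 23 and Theorem 18, $\varphi$ is satisfied in some domain iff it has a finite recall model. Corollary 19 and Lemma 16 give the first two statements.

For the third, use the formula $\varphi_B$ of Theorem 21. By Lemma 23, $\varphi_B^*$ is satisfied in some domain if $A$ halts in *yes*, and in none if $A$ halts in *no*. The statements about validity follow by negation. ∎

## 7 Conclusion

This paper studied strategically *knowing how* under perfect recall and static facts. The logic of [14] becomes EXPTIME-complete, and the same bound holds for validity over DEL planning domains without postconditions. On finite recall models, common knowledge and teams can each be added without losing decidability, but not both.

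Two questions remain open. The first is whether $\mathcal L_C$ is decidable on arbitrary recall models, or on domains. The proof of Theorem 11 needs minimal refinements, which an infinite model may lack. The second is the exact complexity of $\mathcal L_T$, for which Theorem 18 gives only a non-elementary upper bound.
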